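# Perfect Node Classification Below the Connectivity Threshold: An Effective-Dimension Perspective

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact recovery in the stochastic block model requires $I\ge\log n$, where $I$ is the Chernoff information in the edges of one node. We determine what replaces this threshold when the labels are an unknown function of the node features. There are two classes, the decision boundary is a Gaussian process with any kernel, and the features are arbitrary apart from one random coordinate. We define an effective dimension $d$ through regularized $\ell_1$ Lewis weights. The best feature-only classifier makes on the order of $d$ errors, and the graph multiplies this number by $e^{-(1+o(1))I}$. Perfect classification therefore has the sharp threshold $I=\log d$, which we attain in polynomial time without training labels. For Gaussian features in $\mathbb R^m$ labeled by a halfspace, the threshold is $\log\min(m,n)$, while joint maximum likelihood fails up to $\log\min(m^{3/2},n)$.

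## 1 INTRODUCTION

In transductive node classification, a learner sees a graph, the features of all $n$ nodes and some labels, and must predict the other labels. Anonymous (under review) asks when the graph provably improves on methods that use only the features. That paper gives sufficient conditions under which a convex program classifies every node correctly. It assumes dense classes and separated class models, and it has no lower bound.

The known sharp results describe features through their distribution within each class. Information from the graph and the features then adds up, and the sum must reach $\log n$. Supervised learning usually has a different structure. The label is a function of the features, the features need not form clusters, and the difficulty is that the decision boundary is unknown.

We find the sharp answer in this setting. A very sparse graph labels most nodes correctly. These labels locate the boundary, and the boundary corrects the errors of the graph everywhere except in a thin band. Only the nodes in this band have to be classified by their edges. The main task is to find how few of them there can be, for arbitrary features and an arbitrary kernel.

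We make three contributions.

- We determine the value of the graph. The optimal number of errors is of order $d$ without it and $d\,e^{-(1+o(1))I}$ with it, where $d$ is computed from the kernel matrix (Theorem 4.3).
- We give a polynomial-time algorithm that is perfect down to the threshold $I=\log d$. For bounded $d$, the degree may diverge arbitrarily slowly, although the graph then has many isolated nodes.
- We find the exact recovery threshold of the neural-prior block model with Gaussian weights, and prove that joint maximum likelihood does not attain it (Theorem 6.1).

## 2 Related Work

**Graph clustering.** The threshold $I=\log n$ is due to Abbe et al. (2016), Mossel et al. (2016) and Abbe & Sandon (2015). For balanced classes, the optimal number of errors from the graph alone is $ne^{-(1+o(1))I}$ (Zhang & Zhou, 2016; Gao et al., 2017). Our graph step is standard: the semidefinite program of Guédon & Vershynin (2016), followed by a likelihood ratio test at each node.

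**Graph clustering with covariates.** Saad & Nosratinia (2018), Abbe et al. (2022), Braun et al. (2022), Dreveton et al. (2023) and Asadi et al. (2026) obtain sharp thresholds for features drawn independently given the labels. Abbe et al. (2022) include the cost of learning unknown Gaussian means. Models in which the features generate the labels are closer to ours. Weng & Feng (2016) prove consistency in a logistic model. Duranthon & Zdeborová (2023) introduce the neural-prior block model and study it by nonrigorous methods, at bounded degree and with dimension proportional to $n$. We know of no earlier proof of a sharp threshold governed by the complexity of the decision boundary.

**Learning a boundary.** Our feature model is a Bayesian form of the boundary fragments of Korostelev & Tsybakov (1993). The algorithm borrows shrinking bands from margin-based learning (Balcan et al., 2007; Awasthi et al., 2017) and inverse-density weighting from Lewbel (2000). The weights are a regularized form of those of Lewis (1978), computed as in Cohen & Peng (2015). Combining Lewis weights with the Brascamp–Lieb inequality is an idea of Ball (1991).

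## 3 Node Classification via Lewis Weights

Node $v\in\mathcal V$ has features $(z_v,s_v)$, where $z_v$ is arbitrary and $s_v$ is real. Its label is
$$y_v=\operatorname{sign}(s_v-f_v),\qquad f_v=f(z_v),$$
for an unknown boundary $f$. The points $z_v$ enter only through the kernel matrix $K\succeq0$ of the vector $f=(f_v)$. We assume $K_{vv}>0$.

For $\tau\in(0,\infty)^n$, put
$$T=\operatorname{diag}(\tau),\qquad H=K(K+T)^{-1},\qquad \Sigma=HT .$$
The *weights* of $K$ and its *effective dimension* are defined by
$$\tau_v^2=\Sigma_{vv}\quad(v\in\mathcal V),\qquad d=d(K):=\sum_v\tau_v. \tag{1}$$

To see where (1) comes from, suppose that $f_v$ is known up to $\tau_v$. With probability about $\tau_v$, the feature $s_v$ falls in the uncertain interval, and the label then measures $f_v$ with precision about $\tau_v^{-2}$. The average precision is $\tau_v^{-1}$, and $\Sigma$ is the posterior covariance after Gaussian measurements of that precision. Equation (1) asks that the resulting uncertainty be $\tau_v$ again.

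Write $\|x\|_\tau^2=\sum_vx_v^2/\tau_v$, and let $\tau^S$ be the weights of the principal submatrix $K_S$.

**Lemma 3.1.** *Equation (1) has a unique positive solution, and $\tau_v\le1$. Moreover:*

1. $\operatorname{tr}K(K+\mathrm{Id})^{-1}\le d=\operatorname{tr}K(K+T)^{-1}\le\operatorname{rank}K$.
2. *If $S'\subseteq S$, then $\tau^{S'}\ge\tau^S$ on $S'$. Also $d(K_S)\le d$.*
3. *We have $0\preceq\Sigma\preceq K$, $\Sigma\preceq T$, $|H_{vu}|\le\tau_v$, $\|Hx\|_\tau\le\|x\|_\tau$, and*
$$\big[(\mathrm{Id}-H)K(\mathrm{Id}-H)^\top\big]_{vv}+\sum_uH_{vu}^2\tau_u\le\tau_v^2. \tag{2}$$

*Proof.* See Appendix B.6. □

## 4 Perfect Recovery

We first specify the model and then state the main theorem. All quantities may depend on $n$ unless they are called fixed.

### 4.1 The Model

#### 4.1.1 Graph

**Assumption 4.1 (Block model).** Given the labels, edges are independent of each other and of everything else. They have probability $p$ within classes and $q$ across classes, where $q<p\le\min(1/2,C_0q)$ for a fixed $C_0$. We assume $I_0:=n(p-q)^2/p\to\infty$.

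Let $n_\pm$ be the class sizes. The Chernoff information of a node is
$$I=\max_{0\le t\le1}\big[n_+\psi(t)+n_-\psi(1-t)\big],\qquad \psi(t)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big).$$
It always has order $I_0$. For asymptotically balanced classes and $p\to0$, it equals $(1+o(1))\,n(\sqrt p-\sqrt q)^2/2$.

#### 4.1.2 Node-Specific Information

**Assumption 4.2 (Boundary and labels).** We have $f\sim\mathcal N(0,K)$ with $0<K_{vv}\le1$. The $s_v$ are i.i.d. and independent of $f$, with a fixed density satisfying $c_0e^{-|t|/c_0}\le\varphi(t)\le1/c_0$. Each node is independently a training node, whose label is revealed, with fixed probability $\theta\in[0,1)$.

The logistic density is an example. A classifier knows $K,\varphi,p,q,\theta$. We write $\mathrm{err}$ for its number of misclassified test nodes.

### 4.2 Main Result

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, the following hold for every fixed $\varepsilon\in(0,1)$.*

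1. ***Features only.*** *Let $\theta>0$. A polynomial-time classifier that ignores the graph has $\mathbb E\,\mathrm{err}\le Cd$. If $d\to\infty$ and $\omega\to\infty$, every classifier that ignores the graph has $\mathrm{err}>d/\omega$ with high probability.*
2. ***Graph and features, achievability.*** *There is a polynomial-time classifier such that, with high probability, if $\theta>0$ or $I\ge\log d$ then*
$$\mathrm{err}\le d\,e^{-(1-\varepsilon)I}.$$
3. ***Graph and features, converse.*** *Every classifier satisfies, with high probability,*
$$\mathrm{err}+1>d\,e^{-(1+\varepsilon)I}.$$

*The upper bounds also hold for every deterministic $f$ with $\|f\|_\infty\le1$ and $ff^\top\preceq K$. This case does not need $K_{vv}\le1$. It needs only that $\varphi$ be bounded, and bounded below on $[-4,4]$.*

*Proof.* See Appendix B. □

Since $\mathrm{err}$ is an integer, the threshold follows at once.

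**Corollary 4.4.** *Outside an event of probability $o(1)$, a polynomial-time classifier is perfect whenever $I\ge(1+\varepsilon)\log d$, even if $\theta=0$. For every classifier, the probability that it is perfect and $I\le(1-\varepsilon)\log d$ tends to zero.*

For balanced classes with $d\to\infty$ and $(1+\varepsilon)\log d\le I\le(1-\varepsilon)\log n$, the graph alone fails. The features alone also fail, even with 99% of the labels revealed. Together they classify every node without any labels.

## 5 Algorithmic Solution and Complexity

Algorithm 1 learns the boundary from possibly noisy labels $\tilde y_u$. It takes an accuracy $\ell\ge1$ and a fixed rate $\theta'\in(0,1]$. For $j\ge1$, set
$$\pi_j=\frac{\theta'}{2j(j+1)},\qquad B_j=5\sqrt{j+\ell},\qquad M_j=\Big(\pi_j\inf_{|t|\le4B_j}\varphi(t)\Big)^{-1},$$
$$\lambda_0=\max_{j\ge1}\,1000(j+\ell)M_j2^{-j},\qquad\lambda_j=2^j\lambda_0 .$$
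For deterministic $f$, take $B_j=1$ instead. Since $M_j\le Cj^2e^{C\sqrt j+C\sqrt\ell}$, we have
$$\lambda_0\le e^{C\sqrt\ell},\qquad \lambda_j\ge1000(j+\ell)M_j,\qquad M_j\ge1. \tag{3}$$
Let $J\ge1$ be the first index with $\lambda_J\min_v\tau_v\ge B_J$.

**Algorithm 1 (Shrinking bands).** Start from a node set $S_J=S$. For $j=J,\dots,1$:

1. Compute $\tau$ and $H$ for $K_{S_j}$, and put $b_u=\lambda_j\tau_u$.
2. Choose a center and a radius for each $u\in S_j$:
$$(c_u,r_u)=\begin{cases}(0,B_j)&\text{if }b_u\ge B_j,\\(\hat f_u,b_u)&\text{if }b_u<B_j,\ |\hat f_u|\le3B_j,\\(\hat f_u,0)&\text{otherwise.}\end{cases}$$
Only the first case occurs in round $J$.
3. Put each $u\in S_j$ in a batch $Q_j$ independently with probability $\pi_j$, and set
$$o_u=c_u-\frac{\tilde y_u\,\mathbf 1\{u\in Q_j,\ |s_u-c_u|<r_u\}}{2\pi_j\varphi(s_u)}.$$
4. Set $\hat f=Ho$ and $S_{j-1}=S_j\setminus Q_j$.

Return $\hat f$ on $S_0$.

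Let $A$ be the adjacency matrix, and let $h(1)=\log\frac pq$ and $h(0)=\log\frac{1-p}{1-q}$. Let $\Phi$ be the distribution function of $\varphi$.

**Algorithm 2 (Node classification).** Assign the nodes independently and uniformly to cells indexed by $\mathbb Z_L$, for a large constant $L=L(\varepsilon)$. For each $i$, let $S$ be the union of cells $i$ and $i+1$, and let $R=\mathcal V\setminus S$.

1. Maximize $\langle A_{RR}-\frac{p+q}2\mathbf 1\mathbf 1^\top,Z\rangle$ over $Z\succeq0$ with unit diagonal. Let $\hat y$ be the sign vector of a uniformly random column. Negate it if $\sum_{u\in R}\hat y_u(\Phi(s_u)-\frac12)<0$.
2. For $v\in S$, compute the *graph label* $\operatorname{sign}\sum_{u\in R}\hat y_uh(A_{uv})$.
3. Run Algorithm 1 with $\ell=n\max_t\psi(t)$, drawing batches from cell $i+1$. If $\theta=0$, use graph labels and $\theta'=1$. Otherwise use only training nodes, with their true labels, and $\theta'=\theta$.
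4. For $v$ in cell $i$, output $\operatorname{sign}(s_v-\hat f_v)$ if $|s_v-\hat f_v|>\lambda_0\tau^{S_0}_v$. Otherwise output its graph label.

A node of $S$ is eligible for a batch in step 3 with probability $\theta'/2\ge\sum_j\pi_j$. We assign an eligible node to $Q_j$ with probability $(2/\theta')\pi_j\prod_{j<k\le J}(1-\pi_k)$. The batches then have exactly the law that Algorithm 1 prescribes.

**Complexity.** Each cell needs one semidefinite program and $J$ rounds of linear algebra. Appendix B.6 shows that the total time is polynomial in $n$ and the bit size of $K$.

## 6 Case Studies

### 6.1 Kernels

Suppose that $K$ has rank $r$ and its nonzero eigenvalues are at least 1. Then $r/2\le d\le r$ by Lemma 3.1, whatever the points $z_v$ are.

If $K$ is invariant under a transitive permutation group, then $\tau$ is constant by uniqueness. In that case $d=\sum_j\mu_j/(\mu_j+d/n)$, where the $\mu_j$ are the eigenvalues of $K$. These facts give the following thresholds.

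| Boundary | Order of $d$ | Threshold for $I$ |
|---|---|---|
| Linear in $r\to\infty$ arbitrary features, as above | $r$ | $\log r$ |
| Invariant, $\mu_j\asymp ne^{-j}$ | $\log n$ | $\log\log n$ |
| Invariant, $\mu_j\asymp nj^{-\alpha}$ with $\alpha>1$ | $n^{2/(1+\alpha)}$ | $\frac2{1+\alpha}\log n$ |
| Unstructured, $K=\mathrm{Id}$ | $n$ | $\log n$ |

The last row is the classical threshold.

### 6.2 Gaussian Features

Let $x_v$ and $w$ be independent $\mathcal N(0,\mathrm{Id}_m)$ vectors, with $m\ge2$, and let $y_v=\operatorname{sign}\langle w,x_v\rangle$. This is the model of Duranthon & Zdeborová (2023) with Gaussian weights. It has no distinguished coordinate, and its features have no cluster structure. Put $\bar I=n\psi(1/2)$.

**Theorem 6.1.** *Under Assumption 4.1, for fixed $\varepsilon\in(0,1)$, each statement holds with high probability.*

1. *If $\bar I\ge(1+\varepsilon)\log\min(m,n)$, a polynomial-time algorithm recovers $y$ up to a global sign, without labels.*
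2. *If $\bar I\le(1-\varepsilon)\log\min(m,n)$, any given classifier fails, for every fixed training rate $\theta<1$.*
3. *If $\bar I\le(1-\varepsilon)\log\min(m^{3/2},n)$, neither $y$ nor $-y$ maximizes the graph likelihood among the labelings $(\operatorname{sign}\langle u,x_v\rangle)_v$, $u\in\mathbb R^m$.*

*Proof.* See Appendix C. □

Part 3 concerns joint maximization over the labels and the classifier. It also shows that the truth cannot be optimal for any relaxation of that problem. For $m\ge n^{2/3}$, this estimator gains nothing from the features at first order. At $m=n^{2/3}$, our algorithm needs a third less information from the graph.

**Conclusion.** When labels are determined by features, the effective dimension takes the place of $n$ in both the optimal error count and the exact recovery threshold. Our results cover two classes and assume that the kernel, the density $\varphi$ and the edge probabilities are known. More classes, adaptation to the kernel, and features with no random coordinate remain open.

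## REFERENCES

E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*, 2022.

E. Abbe, C. Sandon. Community detection in general stochastic block models. *FOCS*, 2015.

Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Under review.

A. Asadi, A. Davoodi, R. Javadi, F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. *COLT*, 2007.

K. Ball. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.*, 1991.

G. Braun, H. Tyagi, C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. *ICML*, 2022.

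M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

M. Dreveton, F. Fernandes, D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*, 2023.

O. Duranthon, L. Zdeborová. Neural-prior stochastic block model. arXiv:2303.09995, 2023.

C. Gao, Z. Ma, A. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.

O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. *Proc. Amer. Math. Soc.*, 2023.

A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

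A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics*, 2000.

D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.

H. Saad, A. Nosratinia. Community detection with side information: Exact recovery under the stochastic block model. arXiv:1805.08901, 2018.

H. Weng, Y. Feng. Community detection with nodal information. arXiv:1610.09735, 2016.

A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

## MATHEMATICAL NOTATION

The positive constants $c,C$ depend only on $C_0$, $\varphi$ and $\theta$, and may change between lines. We write $a\asymp b$ for $cb\le a\le Cb$, and $a_+=\max(a,0)$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The symbol $\gamma$ denotes a standard normal variable.

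## A Review of Tools

**Bernstein's inequality.** Let $X$ be a sum of independent centered terms bounded by $M$, with total variance at most $\sigma^2$. Then $\mathbb P(|X|>x)\le2\exp\big(-x^2/(2\sigma^2+2Mx/3)\big)$.

**Grothendieck's inequality.** If $Z\succeq0$ has unit diagonal, then $|\langle N,Z\rangle|\le2\max_{a,b\in\{\pm1\}^n}a^\top Nb$.

**Brascamp–Lieb inequality** (Ball, 1991). Let $u_v$ be unit vectors and $\tau_v>0$, with $\sum_v\tau_vu_vu_v^\top\preceq\mathrm{Id}$. For a standard Gaussian vector $\xi$ and measurable $F_v\ge0$,
$$\mathbb E\prod_vF_v(\langle u_v,\xi\rangle)^{\tau_v}\le\prod_v\big(\mathbb EF_v(\gamma)\big)^{\tau_v}. \tag{4}$$
The usual statement has Lebesgue measure and a sum equal to $\mathrm{Id}$. To obtain (4), complete the sum with further vectors carrying $F\equiv1$, and multiply each function by the normal density.

**Counting cells** (Cover, 1965). For $2\le m<n$, at most $n$ hyperplanes through the origin cut $\mathbb R^m$ into at most $2\sum_{i<m}\binom{n-1}i\le2(en/(m-1))^{m-1}$ cells.

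**Lévy's isoperimetric inequality.** Among subsets of a sphere with given measure, a cap minimizes the measure of each geodesic neighborhood.

## B PROOF OF THEOREM 4.3

### B.1 Proof Overview

Section B.2 shows that the graph labels are conditionally independent and wrong with probability about $e^{-I}$. Section B.3 shows that Algorithm 1 leaves about $d$ nodes undecided. Section B.4 combines the two. Section B.5 proves the lower bounds by showing that randomly erased labels cannot be restored, and that the graph can be simulated from the labels that remain.

### B.2 Graph Information

Differentiation gives
$$-\psi''(t)=r_t(1-r_t)\log^2\frac{p(1-q)}{q(1-p)},$$
where $r_t$ has odds $(\frac p{1-p})^{1-t}(\frac q{1-q})^t$. By Assumption 4.1 and $\psi(0)=\psi(1)=0$,
$$-\psi''\asymp I_0/n,\qquad|\psi|+|\psi'|\le CI_0/n\qquad\text{on }[-1,2]. \tag{5}$$
Hence $\psi\ge0$ on $[0,1]$ and $cI_0\le I\le n\max\psi\le CI_0$. The Kullback–Leibler divergences between the two edge laws are $\psi'(0)$ and $-\psi'(1)$, so both are $O(I_0/n)$.

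Let $D_{v,U}=\sum_{u\in U\setminus\{v\}}y_uy_vh(A_{uv})$. This is the log-likelihood ratio of the true label of $v$ against the opposite label, based on its edges to $U$.

**Lemma B.1.** *If $v\notin U$, $|U|\ge n/2$ and $n$ is large, then $\mathbb P(D_{v,U}\le-1\mid y)\ge e^{-I-C\sqrt{I_0}}$.*

*Proof.* Let $U$ contain $n_1$ nodes with the label of $v$ and $n_2$ others. Then
$$\Gamma(t):=\log\mathbb Ee^{-tD_{v,U}}=-n_1\psi(t)-n_2\psi(1-t).$$
This function has its minimum at some $t_*\in(0,1)$, the minimum is at least $-I$, and $\Gamma''\asymp I_0$ on $[-1,2]$.

Tilt the law at $t=t_*+C_1/\sqrt{I_0}$. Then $-D_{v,U}$ has mean of order $C_1\sqrt{I_0}$ and variance $O(I_0)$. For large $C_1$, Chebyshev's inequality puts it in $[1,C_2\sqrt{I_0}]$ with tilted probability at least $1/2$. Undoing the tilt gives probability at least $\frac12e^{\Gamma(t)-2C_2\sqrt{I_0}}$. □

Fix one pass of Algorithm 2. Let $\mathcal F$ be generated by $f$, $R$, $(s_u)_{u\in R}$, $A_{RR}$ and the chosen column. Given $\mathcal F$, the pairs consisting of $s_v$ and the graph label of $v$ are independent over $v\in S$, and $s_v$ has density $\varphi$. Given also $s_v$, the probability that the graph label is wrong depends only on $y_v$. Let $\eta$ be the larger of its two values. It is $\mathcal F$-measurable.

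**Lemma B.2.** *W.h.p., $\hat y$ has $o(n)$ errors and $\eta\le e^{-I+CI_0/L}$.*

*Proof.* Conditionally on $y$, the matrix in step 1 equals $\frac{p-q}2yy^\top+(A-\mathbb EA)-p\,\mathrm{Id}$, restricted to $R$. Comparing the maximizer $Z$ with $yy^\top$ gives, w.h.p.,
$$\frac{p-q}2\sum_{u,v\in R}(1-y_uy_vZ_{uv})\le\langle A-\mathbb EA,Z-yy^\top\rangle\le Cn\sqrt{np}.$$
The last step uses Grothendieck's inequality, Bernstein's inequality, a union bound over $4^n$ pairs of sign vectors, and $np\ge1$. The sum is therefore $O(n^2/\sqrt{I_0})$. Its terms are nonnegative, and an entry with the wrong sign contributes at least 1. So w.h.p. a random column gives $\pm y$ up to $o(n)$ errors.

Next, $\mathbb E[y_u(\Phi(s_u)-\frac12)\mid f]=\Phi(f_u)(1-\Phi(f_u))$. Since $\mathbb Ef_u^2\le1$, the average of this quantity over $R$ is bounded away from zero in probability. The law of large numbers shows that step 1 chooses the correct sign w.h.p.

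Finally, apply Chernoff's bound to step 2. Use the maximizing $t$ in the definition of $I$ if $y_v=1$, and $1-t$ if $y_v=-1$. A correctly labeled $u\in R$ contributes the factor $e^{-\psi(t)}$ if $y_u=1$ and $e^{-\psi(1-t)}$ if $y_u=-1$. By (5), a wrongly labeled node contributes at most $e^{CI_0/n}$. W.h.p. at most $4n/L$ nodes are wrongly labeled or outside $R$. Each changes the exponent $-I$ by $O(I_0/n)$. □

### B.3 Node-Specific Information

**Proposition B.3.** *Let $S$ be independent of $f$, and let $\mathcal F$ be a $\sigma$-field that determines both. Suppose that, given $\mathcal F$, the pairs $(s_u,\tilde y_u)_{u\in S}$ are independent, $s_u$ has density $\varphi$, and $\mathbb P(\tilde y_u\ne y_u\mid\mathcal F,s_u)\le\tilde\eta$ for an $\mathcal F$-measurable $\tilde\eta$. Let $\mathcal G=\{\tilde\eta\sqrt d\le1/16\}$. Then Algorithm 1 satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{v\in S_0}\big(|\hat f_v-f_v|-\lambda_0\tau_v^{S_0}\big)_+\Big]\le Cde^{-\ell}.$$

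*Proof.* For $j<J$, let $\hat f^{(j)}$ be the estimate produced in round $j+1$, and define
$$O_j^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{v\in S_j}\frac{\big(|\hat f^{(j)}_v-f_v|-\lambda_j\tau_v^{S_j}\big)_+^2}{\tau_v^{S_j}}\Big].$$
Put $O_J=0$. Fix round $j$ and write $\tau=\tau^{S_j}$. By Lemma 3.1, $\sum_u\tau_u\le d$.

**Step 1: Mean of the observations.** Condition on $\mathcal F$ and on the earlier batches with their data. The data of nodes in $S_j$ have not been used. With correct labels, the mean of $o_u$ would be
$$c_u-\frac12\int_{c_u-r_u}^{c_u+r_u}\operatorname{sign}(s-f_u)\,ds,$$
which is the projection of $f_u$ onto $[c_u-r_u,c_u+r_u]$. Write this projection as $f_u+t_u$. Then
$$o=f+t+\beta+\xi,\qquad|\beta_u|\le2\tilde\eta r_u\le2\tilde\eta b_u,$$
where $\beta$ is the bias from wrong labels and the $\xi_u$ are independent and centered.

Every interval of positive length lies in $[-4B_j,4B_j]$. Hence $|\xi_u|\le M_j$ and $\operatorname{Var}\xi_u\le M_jb_u$. The new error is
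$$Ho-f=Ht+H\beta+H\xi+(H-\mathrm{Id})f. \tag{6}$$

**Step 2: Truncation.** We claim that
$$|t_u|\le2\big(|\hat f^{(j)}_u-f_u|-b_u\big)_++b_u|f_u|\mathbf 1\{|f_u|>B_j\}. \tag{7}$$
We check the three cases of Algorithm 1.

- In the first, $|t_u|=(|f_u|-B_j)_+$ and $b_u\ge1$, so the second term suffices. This covers round $J$.
- In the second, $|t_u|=(|\hat f^{(j)}_u-f_u|-b_u)_+$.
- In the third, $|t_u|=|\hat f^{(j)}_u-f_u|$. If $|f_u|\le B_j$, this exceeds $2b_u$, so the first term suffices. Otherwise the second term is at least $b_u$, and (7) holds again.

The sets $S_j$ are independent of $f$, and $\mathbb Ef_u^2\mathbf 1\{|f_u|>B_j\}\le Ce^{-B_j^2/4}$. For deterministic $f$ this expectation is zero. Put $\delta_j=\lambda_j\sqrt d\,e^{-3(j+\ell)}$. By (7), Minkowski's inequality and $\|Ht\|_\tau\le\|t\|_\tau$,
$$\big(\mathbb E\,\mathbf 1_{\mathcal G}\|Ht\|_\tau^2\big)^{1/2}\le2O_j+C\delta_j. \tag{8}$$

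**Step 3: The other terms.** On $\mathcal G$, (2) and the Cauchy–Schwarz inequality give
$$|(H\beta)_v|\le\tau_v\|\beta\|_\tau\le2\tilde\eta\lambda_j\sqrt d\,\tau_v\le b_v/8.$$

By Lemma 3.1, $X=(H\xi)_v/\tau_v$ is a sum of independent centered terms bounded by $M_j$, with variance at most $M_j\lambda_j$. Bernstein's inequality gives $\mathbb P(|X|>x)\le2e^{-x/(9M_j)}$ for $x\ge\lambda_j/4$. Integrating and using (3),
$$\mathbb E(|X|-\lambda_j/4)_+^2\le CM_j^2e^{-\lambda_j/(36M_j)}\le C\lambda_j^2e^{-6(j+\ell)}.$$

Now condition only on $S_j$. By (2), $Y=((H-\mathrm{Id})f)_v/\tau_v$ is centered Gaussian with variance at most 1. For deterministic $f$, (2) and $ff^\top\preceq K$ give $|Y|\le1$. In both cases $\mathbb E(|Y|-\lambda_j/8)_+^2\le Ce^{-6(j+\ell)}$.

**Step 4: Recursion.** We have $\lambda_{j-1}\tau_v=b_v/8+b_v/4+b_v/8$. So on $\mathcal G$, (6) gives
$$\big(|(Ho-f)_v|-\lambda_{j-1}\tau_v\big)_+\le|(Ht)_v|+\tau_v(|X|-\lambda_j/4)_++\tau_v(|Y|-\lambda_j/8)_+.$$
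Passing from $S_j$ to $S_{j-1}$ removes terms and increases the weights, and both changes decrease the sum that defines $O_{j-1}$. By (8), Step 3 and Minkowski's inequality, $O_{j-1}\le2O_j+C\delta_j$. Therefore
$$O_0\le C\lambda_0\sqrt d\,e^{-3\ell}\sum_{j\ge1}4^je^{-3j}\le C\sqrt d\,e^{-\ell}.$$
By Cauchy–Schwarz, the expectation in the statement is at most $\sqrt d\,O_0$. □

### B.4 Combining the Two Sources

For the upper bound in part 1, run Algorithm 1 with $S=\mathcal V$, $\ell=1$ and $\theta'=\theta$, drawing batches from the training nodes. Predict $\operatorname{sign}(s_v-\hat f_v)$. A node of $S_0$ is misclassified with conditional probability at most $\|\varphi\|_\infty|\hat f_v-f_v|$, and $S_0$ contains all test nodes. Proposition B.3 gives $\mathbb E\,\mathrm{err}\le Cd$.

For part 2, we may assume $\varepsilon<1/2$. By Lemma B.2, choose $L$ so that $\eta\le e^{-(1-\varepsilon/2)I}$ w.h.p. If $\theta>0$, then $\tilde\eta=0$. If $\theta=0$ and $I\ge\log d$, then $\tilde\eta\sqrt d=\eta\sqrt d\le e^{-I/4}$. In both cases $\mathcal G$ holds outside an event of probability $o(1)$.

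Consider the rule in step 4 applied to all of $S_0$. The features and graph labels of these nodes were not used to compute $\hat f$. An error outside the band requires $s_v$ to lie in an interval of length $(|\hat f_v-f_v|-\lambda_0\tau_v^{S_0})_+$. The expected number of such errors on $\mathcal G$ is therefore at most $Cde^{-\ell}$.

Given $\mathcal F$, the expected number of errors inside the band is at most $C\lambda_0d\eta$. We have $\ell\ge I$ and $\lambda_0\le e^{C\sqrt{I_0}}$. Apply Markov's inequality to both counts in each of the $L$ passes. W.h.p.,
$$\mathrm{err}\le LI_0\,d\,\big(e^{-I}+\lambda_0e^{-(1-\varepsilon/2)I}\big)\le d\,e^{-(1-\varepsilon)I}.\qquad\square$$

### B.5 Lower Bounds

We use only the following hypothesis, which Appendix C also needs.

**(H)** We have $f=\bar f+g$, where $\bar f$ and $g\sim\mathcal N(0,\Sigma)$ are independent. With $\tau_v=\sqrt{\Sigma_{vv}}>0$ and $d=\sum_v\tau_v$, we have $\Sigma\preceq\operatorname{diag}(\tau)$ and $\sum_v\tau_v\mathbb E\bar f_v^2\le Cd$. The density $\varphi$ is bounded, and bounded below on compact sets.

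Under Assumption 4.2, (H) follows from Lemma 3.1 with $\bar f\sim\mathcal N(0,K-\Sigma)$. Note that (H) forces $\tau_v\le1$.

**Lemma B.4 (Erasures).** *Assume (H). Let $E$ contain each node independently with probability $\rho$, where $\rho d\to\infty$. Any estimator based on $(\bar f,s,E,y_{\mathcal V\setminus E})$ recovers $y_E$ with probability $o(1)$.*

*Proof.* Define $\Delta_U(f,a)=\sum_{v\in U}|\Phi(f_v)-\Phi(a_v)|$, and write $\Delta=\Delta_{\mathcal V}$.

**Step 1: Small balls have little mass.** For $B\ge1$ and $t>0$, let
$$\chi(B,t)=\sup_{|x|\le B,\ 0<\sigma\le1,\ a\in\mathbb R}\mathbb E\exp\big(-t|\Phi(x+\sigma\gamma)-a|/\sigma\big).$$
For $|\gamma|\le r$, the map $\gamma\mapsto\Phi(x+\sigma\gamma)/\sigma$ has slope at least $\inf_{|u|\le B+r}\varphi(u)>0$. Thus $\chi(B,t)\le\mathbb P(|\gamma|>r)+C(B,r)/t$, and $\chi(B,t)\to0$ as $t\to\infty$.

By Markov's inequality, the nodes with $|\bar f_v|\le B$ have total weight at least $d/2$, except with probability $C/B^2$. Write $g_v=\tau_v\langle u_v,\xi\rangle$ with $u_v=\Sigma^{1/2}e_v/\tau_v$. These are unit vectors, and $\Sigma\preceq\operatorname{diag}(\tau)$ gives $\sum_v\tau_vu_vu_v^\top\preceq\mathrm{Id}$. On the event above, (4) yields $\mathbb E[e^{-t\Delta(f,a)}\mid\bar f]\le\chi^{d/2}$ for every $a$. Hence
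$$\mathbb P\big(\Delta(f,a)\le d/t\mid\bar f\big)\le(e\sqrt\chi)^d. \tag{9}$$

**Step 2: The labels carry little information.** Let $h_2$ be the binary entropy. The entropy of $y$ given $(\bar f,s)$ is at most the sum of the entropies of its coordinates. It is therefore at most
$$\|\varphi\|_\infty\sum_v\tau_v\int h_2\big(\mathbb P(\gamma\le x)\big)\,dx\le Cd.$$
So the realized labeling has conditional probability at least $e^{-Bd}$, except with probability $C/B$.

Draw $f'$ independently from the posterior given $(\bar f,s,y)$. This posterior is the law of $f$ given $\bar f$, conditioned on producing the labeling $y$. By (9),
$$\mathbb P\big(\Delta(f,f')\le d/t\big)\le C/B+\big(e^{B+1}\sqrt{\chi(B,t)}\big)^d.$$
Take $B$ large and then $t$ large. Since $d\to\infty$, the ratio $\Delta(f,f')/d$ is bounded away from zero in probability.

The set $E$ is independent of $(f,f')$, and each term of $\Delta$ is at most 1. Chebyshev's inequality now gives $\Delta_E(f,f')\to\infty$ in probability.

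**Step 3: Removing the erased nodes.** Draw $f''$ independently from the posterior given $\mathcal D=(\bar f,E,s_{\mathcal V\setminus E},y_{\mathcal V\setminus E})$. Given $(\bar f,s,y,E,f'')$, the vectors $f$ and $f'$ are i.i.d. Jensen's inequality and the triangle inequality give, for each fixed $r$,
$$\mathbb P\big(\Delta_E(f,f'')\le r\big)^2\le\mathbb P\big(\Delta_E(f,f')\le2r\big)\to0.$$

Given $(\mathcal D,f,f'')$, the features $s_E$ are i.i.d. with density $\varphi$. So $f$ and $f''$ induce the same labels on $E$ with probability at most $\mathbb Ee^{-\Delta_E(f,f'')}\to0$.

Let $P$ be the posterior law of $y_E$ given $(\mathcal D,s_E)$. The probability just bounded equals $\mathbb E\sum_aP(a)^2$, which is at least $(\mathbb E\max_aP(a))^2$. No estimator succeeds with probability greater than $\mathbb E\max_aP(a)$. □

**Proof of the lower bound in part 1.** We may assume $\omega\le d$. Obtain $E$, with $\rho=\sqrt\omega/d$, by thinning the test set. The probability that a classifier makes at most $d/\omega$ errors and one of them lies in $E$ is $O(\omega^{-1/2})$. By Lemma B.4, a classifier that ignores the graph errs on $E$ w.h.p. □

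**Proof of part 3.** It suffices to prove the following for each fixed $\varepsilon>0$. If $I'\asymp I_0$ is deterministic and $N:=de^{-(1+\varepsilon)I'}\ge1$, then
$$\mathbb P(\mathrm{err}\le N,\ I\le I')\to0. \tag{10}$$
Indeed, $I/I_0$ lies in a fixed compact subset of $(0,\infty)$. So some member of a finite grid of values $I'$ satisfies $I\le I'\le\frac{1+2\varepsilon}{1+\varepsilon}I$. A union bound over the grid gives part 3 with $2\varepsilon$ in place of $\varepsilon$.

Put $\rho_0=e^{-(1+\varepsilon/2)I'}$ and $\delta=I'/(\rho_0d)$. Then $\delta N=I'e^{-\varepsilon I'/2}$, so $\delta N\to0$ and $\delta I_0^2\to0$.

Thin the test set to a set $W$ that contains each node independently with probability $\delta$. Keep each node of $W$ with probability $\rho_0$ to obtain $E$. Then $\rho=\delta\rho_0$ satisfies $\rho d=I'\to\infty$. The probability that $\mathrm{err}\le N$ and an error lies in $W$ is $O(\delta N)$. It remains to bound the probability that the classifier is correct on $W$ and $I\le I'$.

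Let $P_\pm$ be the law of the edges from a node with label $\pm1$ to $\mathcal V\setminus W$. Let $\mathcal O$ be the event $\sum\min(P_+,P_-)\ge\rho_0$. It is determined by $W$ and $y_{\mathcal V\setminus W}$. The sum is at least the probability in Lemma B.1. So for large $n$, $\mathcal O$ holds whenever $I\le I'$ and $|W|\le n/2$, and the latter is true w.h.p.

We now simulate the input of the classifier on $\mathcal O$, using only the data allowed in Lemma B.4. Draw $W$ and the test set from their conditional law given $E$. Let $P_0$ be $\min(P_+,P_-)$ normalized to a probability law.

- Draw the edges inside $\mathcal V\setminus W$ using the known labels.
- For $v\in E$, draw its edges to $\mathcal V\setminus W$ from $P_0$.
- For $v\in W\setminus E$, draw them from $(P_{y_v}-\rho_0P_0)/(1-\rho_0)$, which is a probability law on $\mathcal O$.
- Draw the edges inside $W$ using $\operatorname{sign}(s_v-\bar f_v)$ in place of $y_v$ for each $v\in E$.

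If the last step used the true labels, averaging over $E$ would give exactly the law of the model on $\mathcal O$. The substitute for $y_v$ is wrong with probability at most $C\tau_v$. The expected number of affected pairs is therefore at most $C\rho d\cdot\delta n$. By (5), the expected Kullback–Leibler divergence between the two versions is at most $CI'\delta I_0\to0$. By Pinsker's inequality, their total variation distance tends to zero.

A classifier that is correct on $W$ recovers $y_E$. Lemma B.4 now gives (10). □

### B.6 Proof of Lemma 3.1

The identities
$$\Sigma=K-K(K+T)^{-1}K=T-T(K+T)^{-1}T$$
give $0\preceq\Sigma\preceq K$ and $\Sigma\preceq T$. Completing the square gives
$$\Sigma_{vv}=\min_a\big[(e_v-a)^\top K(e_v-a)+a^\top Ta\big]>0, \tag{11}$$
and the minimizer is row $v$ of $H$.

By (11), the map $\Psi(\tau)_v=\sqrt{\Sigma_{vv}}$ is monotone and satisfies $\Psi(c\tau)\le\sqrt c\,\Psi(\tau)$ for $c\ge1$. It is thus a $\frac12$-contraction in the complete metric $\|\log\tau-\log\tau'\|_\infty$, and has a unique fixed point. Since $\Psi(\mathbf 1)\le\mathbf 1$, the iterates from $\mathbf 1$ decrease to that point.

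Part 1 follows from $d=\operatorname{tr}\Sigma T^{-1}$ and $T\preceq\mathrm{Id}$.

Restricting to a subset restricts the support of $a$ in (11). This increases every iterate, and hence the limit. Consequently $d(K_S)\le\operatorname{tr}K_S(K_S+T_S)^{-1}$. The right side is $\sum\mu/(1+\mu)$ over the eigenvalues of a principal submatrix of $T^{-1/2}KT^{-1/2}$. It is at most $d$ by interlacing, which proves part 2.

For part 3, (11) gives (2). Also $|H_{vu}|=|\Sigma_{vu}|/\tau_u\le\tau_v$, and $T^{-1/2}HT^{1/2}=T^{-1/2}\Sigma T^{-1/2}$ has norm at most 1. □

**Running time.** The contraction property gives
$$\|\log\tau\|_\infty\le2\|\log\Psi(\mathbf 1)\|_\infty\le\kappa:=\log\frac{1+\|K\|}{\min_vK_{vv}}.$$
So $J=O(1+\kappa+\log\ell)$, and $O(\log(2+\kappa))$ iterations approximate the weights within a factor of 2. Use the same number of iterations for every subset. These iterates satisfy $\Sigma_{vv}\le\tau_v^2$, increase under restriction, and sum to at most $2d$. Section B.3 uses nothing else, so it applies with $2d$ in place of $d$.

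## C PROOF OF THEOREM 6.1

The classes are asymptotically balanced, so $I=(1+o(1))\bar I$ w.h.p.

### C.1 Achievability

Use the cells and graph labels of Algorithm 2, but omit the sign choice in step 1. Replacing $w$ by $-w$ if necessary, we may assume that $\hat y$ has $o(n)$ errors. At the end, we align the signs of the passes by comparing their vectors $\hat y$ on common nodes.

If $m\ge n/\log^2n$, Lemma B.2 gives $n\eta\to0$ for large $L$. All graph labels are then correct w.h.p., and we output them.

Otherwise, let $\hat w$ be the unit vector along $\sum_{u\in R}\hat y_ux_u$. W.h.p. the component of this sum along $w$ is at least $cn$. The components of the $x_u$ orthogonal to $w$ are independent of $\hat y$. So the angle $\alpha$ between $\hat w$ and $w$ satisfies $\tan\alpha=O(\sqrt{m/n})$ in probability.

For $v\in S$, put
$$s_v=\langle\hat w,x_v\rangle,\qquad z_v=x_v-s_v\hat w,\qquad f_v=-\langle w,z_v\rangle/\langle w,\hat w\rangle.$$
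Then $y_v=\operatorname{sign}(s_v-f_v)$. Given $w$ and $\hat w$, we have $f_v\sim\mathcal N(0,\tan^2\alpha)$, so $\|f\|_\infty\le1$ w.h.p.

Condition on $w$, the data of $R$ and all $z_v$. The $s_v$ are then i.i.d. standard normal. Let $\Pi$ be the projection onto the column space of the matrix with rows $z_v$. We have $ff^\top\preceq K:=n\Pi$ and $d(K)\le m$. The deterministic case of Sections B.3 and B.4 shows that there are no errors w.h.p. □

### C.2 Converse

Here $m\to\infty$. We may assume $\theta>0$, so recovery up to sign is equivalent to recovery. Split $w=(w',w'')$ and $x_v=(x'_v,x''_v)$, where the second parts have $k=\lfloor m/2\rfloor$ coordinates. Reveal $w'$, and condition on it and on the matrix $X$ with rows $x''_v$.

Set $s_v=\langle w',x'_v\rangle/\|w'\|$ and $f=-Xw''/\|w'\|$. Then $y_v=\operatorname{sign}(s_v-f_v)$ and $K=XX^\top/\|w'\|^2$. The rest of $x'_v$ is independent noise.

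W.h.p. $\|X\|^2\le9\max(n,k)$, and at most $n/k$ rows have norm below $\sqrt k/2$. Treating these rows separately gives
$$\sum_v\frac{x''_vx''^{\top}_v}{\|x''_v\|}\preceq a^{-1}\mathrm{Id},\qquad a:=\frac{\sqrt k}{19\max(n,k)}.$$
Take $\Sigma=a^2XX^\top$, so that $\tau_v=a\|x''_v\|$. The display is equivalent to $\Sigma\preceq\operatorname{diag}(\tau)$.

W.h.p. $\|w'\|^2=(1+o(1))k$, which gives $\Sigma\preceq K$. The law of large numbers gives $\sum_v\tau_v\asymp\min(m,n)$ and $\sum_v\tau_vK_{vv}\le C\sum_v\tau_v$. Hence (H) holds w.h.p. with $d\asymp\min(m,n)$, and Section B.5 applies. □

### C.3 Failure of Maximum Likelihood

Let $N_0=\min(m^{3/2},n)$ and $N_1=\lceil N_0^{1-\varepsilon/2}\rceil$. Here $m$ and $N_0$ diverge. Let $F$ be the set of nodes whose label can be flipped alone while keeping the labeling linearly separable.

**Step 1: $|F|\ge N_1$ w.h.p.** The nodes in $F$ correspond to the facets of the cell containing $w$. The exponent $3/2$ is known for the related Poisson zero cell (Kabluchko, 2023), and we prove the bound needed here directly.

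If $m\ge n$, then $F=\mathcal V$ almost surely. Otherwise, let $E$ contain each node independently with probability $1/(2N_1)$. Let $V$ be the open spherical cell containing $w/\|w\|$ in the arrangement $\{x_v^\perp:v\notin E\}$. Put $\alpha_0=(m-1)/(2en)$.

By the cell count in Appendix A, $V$ has normalized measure at least $\alpha_0^{m-1}$, except with probability $2^{2-m}$. This is at least the measure of a cap of angular radius $\alpha_0$.

A hyperplane $u^\perp$ misses $V$ exactly when $u$ or $-u$ is at distance at least $\pi/2$ from $V$. By Lévy's inequality, a uniformly random hyperplane meets $V$ with probability at least
$$\mathbb P(|u_1|<\sin\alpha_0)\ge c\min(1,\alpha_0\sqrt m)\ge cN_0/n.$$
So some $x_v^\perp$ with $v\in E$ meets $V$, except with probability $o(1)+e^{-cN_0/N_1}=o(1)$. In that case the cell of $w$ in the full arrangement is a proper subset of $V$. It then has a facet on a hyperplane from $E$, and $E\cap F\ne\emptyset$.

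If $|F|<N_1$, the independent set $E$ misses $F$ with probability at least $1/2$. Hence $\mathbb P(|F|<N_1)=o(1)$.

**Step 2: A flip increases the likelihood.** Condition on the features and labels, and choose $F'\subseteq F$ of size $N_1$. The events $\{D_{v,\mathcal V\setminus F'}\le-1\}$ for $v\in F'$ are independent. By Lemma B.1, each has probability at least $N_0^{-(1-\varepsilon)-o(1)}$. So w.h.p. one of them occurs. Let $v$ be the first such node.

The edges inside $F'$ are independent of this choice. By (5), the mean and variance of $D_{v,F'}$ are both $O(N_1I_0/n)=o(1)$. Thus $D_{v,\mathcal V}<0$ w.h.p. Flipping $v$ gives a linearly separable labeling whose likelihood is strictly larger than the common likelihood of $y$ and $-y$. □
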